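# Robust linear discriminant analysis beyond S-estimators: least sensitivity and minimax error at the normal model

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Breakdown point; B-robustness; Contamination sensitivity; Discriminant analysis; Minimax bias; S-estimators.

*AMS subject classifications:* Primary 62G35; secondary 62H30, 62C20.

## ABSTRACT

Two $p$-variate normal populations with a common unknown covariance matrix are to be discriminated on the basis of contaminated training data, by a rule that is not told which population is the more probable. Croux & Dehon minimized the gross-error sensitivity of the classification error over rules built on S-estimators. Here the sensitivity to arbitrary contamination is minimized over all rules. The minimum does not depend on $p$ and is attained by linear rules with breakdown point $1/2$. For unequal prior probabilities it improves on the best S-estimator by a factor of at least $\sqrt{2p/\pi}$. The minimax error under a contamination fraction $\varepsilon$ is studied next. For unequal priors and a fixed Mahalanobis distance $\Delta>0$, it exceeds its explicit univariate value by $\{1+o(1)\}\pi\Delta\phi(\Delta/2)\varepsilon^2/\{16\log(1/\varepsilon)\}$ as $\varepsilon\to0$, uniformly in $p\ge2$. A single linear rule, which uses neither $\varepsilon$, $\Delta$ nor the priors, achieves this expansion.

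## RÉSUMÉ

On veut discriminer deux populations normales en dimension $p$, de même matrice de covariance inconnue, à partir de données contaminées et sans savoir laquelle est la plus probable. La sensibilité de l'erreur de classement à une contamination arbitraire est minimisée parmi toutes les règles. Le minimum ne dépend pas de $p$ et il est atteint par des règles linéaires de point de rupture $1/2$. Pour des probabilités a priori inégales, il améliore le meilleur S-estimateur d'un facteur au moins égal à $\sqrt{2p/\pi}$. Sous cette hypothèse, et à distance de Mahalanobis fixée, l'erreur minimax en dimension $p\ge2$ dépasse sa valeur univariée d'un terme d'ordre $\varepsilon^2/\log(1/\varepsilon)$ lorsque le taux de contamination $\varepsilon$ tend vers zéro. La constante exacte est obtenue, ainsi qu'une règle linéaire qui l'atteint.

## 1. INTRODUCTION

A discriminant rule is learned from labelled observations, and outliers among them raise the probability that later observations are misclassified. We ask how small this increase can be made. Consider two populations $\wp_1,\wp_2$ with distributions $H_j(\theta)=N(\mu_j,\Sigma)$ on $\mathbb R^p$, where $\theta=(\mu_1,\mu_2,\Sigma)$ is unknown and $\Sigma$ is positive definite. Fisher's rule for $\theta$ assigns $x$ to $\wp_1$ if
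$$\lambda(\theta)^\top\Big(x-\frac{\mu_1+\mu_2}{2}\Big)>0,\qquad \lambda(\theta)=\Sigma^{-1}(\mu_1-\mu_2), \tag{1}$$
and tosses a fair coin if $\lambda(\theta)=0$. Both of its error probabilities equal $\Phi(-\Delta/2)$, where $\Delta=\Delta(\theta)$ is the Mahalanobis distance between the means. As usual, $\Phi$ and $\phi$ are the standard normal distribution function and density. The true parameter is assumed to have $\Delta>0$.

The training data follow a pair of distributions $G=(G_1,G_2)$. We write $G\in\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$ if $G_j=(1-\varepsilon_j)H_j(\theta)+\varepsilon_jQ_j$ for some distributions $Q_1,Q_2$. A *rule* $R$ associates with each $G$ a measurable function $R_G:\mathbb R^p\to[0,1]$, the probability of assigning $x$ to $\wp_1$. It need not be linear or equivariant. Its error probabilities are $\Pi_{12}=\int(1-R_G)\,dH_1(\theta)$ and $\Pi_{21}=\int R_G\,dH_2(\theta)$. With prior probabilities $\pi_1\ge\pi_2\ge0$, the total probability of misclassification is $\mathrm{TPM}=\pi_1\Pi_{12}+\pi_2\Pi_{21}$.

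The zero threshold in (1) is meant for a user who does not know the priors. Accordingly, we judge a rule under the less favourable of their two orders:
$$\mathrm{TPM}^*(R,G,\theta)=\pi_1\max(\Pi_{12},\Pi_{21})+\pi_2\min(\Pi_{12},\Pi_{21}). \tag{2}$$
For a rule that treats the two groups symmetrically, the worst cases of $\mathrm{TPM}$ and $\mathrm{TPM}^*$ in our two theorems coincide.

Most robust rules insert robust estimates of $\theta$ into (1); see He & Fung (2000) and Hubert & Van Driessen (2004). Croux & Dehon (2001) computed the influence function of the TPM for such rules, and its supremum $\gamma^*$, the gross-error sensitivity. Their Theorem 1 identifies the S-estimator that minimizes $\gamma^*$ for a given breakdown point. By their Sections 4 and 5, every S-estimator, whatever its breakdown point, satisfies
$$\gamma^*\ge K_p\gamma_0,\qquad \gamma_0=\frac{\pi_1-\pi_2}{4}\,e^{-\Delta^2/8},\qquad K_p=\frac{2\,\Gamma(p/2+1)}{\sqrt\pi\,\Gamma\{(p+1)/2\}}\ge\sqrt{\frac{2p}{\pi}}. \tag{3}$$
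Here and below, contamination is measured as a fraction of the group that receives it. Later, Croux, Filzmoser & Joossens (2008) obtained second order influence functions of the error rate, and Croux, Dehon & Yadine (2011) optimized the efficiency of S-estimators.

Outside this class, the benchmark is the univariate median. Huber (1964) showed that its maximum bias at the standard normal distribution,
$$b(\varepsilon)=\Phi^{-1}\Big\{\frac1{2(1-\varepsilon)}\Big\}=\sqrt{\pi/2}\;\varepsilon+O(\varepsilon^2), \tag{4}$$
is minimax. His argument with two indistinguishable models, developed by He & Simpson (1993), is the basis of our lower bounds. Tukey's median and the projection median have a bias that does not grow with $p$, but for $p\ge2$ and small $\varepsilon$ it is about twice (4) (Chen & Tyler 2002; Adrover & Yohai 2002; Zuo, Cui & Young 2004). Chen, Gao & Ren (2018) obtained dimension-free contamination terms for location and scatter, up to constant factors.

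Robust cutoff points computed from the projected training data appear in the projection pursuit rules of Chen & Muirhead (1994) and Pires & Branco (2010), and we borrow this device. To our knowledge, neither its optimality among all rules nor the minimax classification error has been established before.

Section 2 constructs two linear rules with breakdown point $1/2$. Section 3 shows that the least sensitivity over all rules is $\gamma_0$, and that both rules attain it. Section 4 contains the main result, which goes beyond the first derivative. For unequal priors and fixed $\Delta$, it determines the minimax error up to $o\{\varepsilon^2/\log(1/\varepsilon)\}$, uniformly in $p$. It also shows that, when $b(\varepsilon)<\Delta/2$, the univariate minimax value cannot be attained exactly for $p\ge2$. Section 5 discusses finite samples and the limits of the results. All proofs are in the Appendix.

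## 2. TWO RULES WITH A MEDIAN CUTOFF

Put $h=\Delta/2$ and
$$F(k,t)=\pi_1\Phi(-h+k+t)+\pi_2\Phi(-h+k-t),\qquad T(t)=F(0,t). \tag{5}$$
The function $T$ is nondecreasing on $[0,\infty)$. We call affine coordinates *standard* if $\Sigma=I$ and $\mu_1=-\mu_2=he$ for a unit vector $e$. In such coordinates, the rule that assigns $x$ to $\wp_1$ when $u^\top(x-z)>0$, with $|u|=1$, has
$$\mathrm{TPM}=F(k,t),\quad \mathrm{TPM}^*=F(k,|t|),\quad\text{where}\quad k=\frac\Delta4|u-e|^2,\quad t=u^\top z. \tag{6}$$
Thus an error in the cutoff acts linearly and an error in the direction acts quadratically. We estimate the two separately.

Let $\mathcal A$ be the class of sets
$$\{x:\ q_1(u^\top x,v^\top x)>0,\ \ q_2(u^\top x,v^\top x)>0\},$$
where $u,v\in\mathbb R^p$, the $q_i$ are polynomials of degree at most two, and either sign $>$ may be replaced by $\ge$. Write $\|G_j-H_j\|_{\mathcal A}=\sup_{A\in\mathcal A}|G_j(A)-H_j(A)|$. For parameters $\vartheta$ and $\theta$, let $\|\vartheta-\theta\|_\theta$ be the largest of the two Euclidean distances between corresponding means and the operator norm distance between the covariance matrices. It is computed in coordinates where the covariance matrix of $\theta$ is $I$.

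We start from a minimum distance functional, in the spirit of Yatracos (1985) and Donoho & Liu (1988). Let $\theta^0=(\mu_1^0,\mu_2^0,\Sigma^0)$ minimize $\max_j\|G_j-H_j(\vartheta)\|_{\mathcal A}$ over $\vartheta$.

**Lemma 1.** *Let $\max_j\|G_j-H_j(\theta)\|_{\mathcal A}\le\varepsilon\le\varepsilon_0<1/2$. Then $\theta^0$ exists. In standard coordinates, $|\mu_j^0-\mu_j|\le C\varepsilon$ and the eigenvalues of $\Sigma^0$ lie between $\exp(-C\varepsilon)$ and $\exp(C\varepsilon)$, where $C$ depends only on $\varepsilon_0$.*

Put $l=\lambda(\theta^0)$, and let $m_j$ be the median of $l^\top X$ under $G_j$. **The rule $R_0$** assigns $x$ to $\wp_1$ if $l^\top x>(m_1+m_2)/2$. If $\theta^0$ does not exist or $l=0$, both of our rules toss a fair coin.

The second rule improves the direction. A median suffers its largest bias only when all the contamination lies on one side of it. The other side is then clean, and a normal distribution can be recovered from its restriction to a halfspace, as in estimation from truncated samples (Daskalakis, Gouleakis, Tzamos & Zampetakis 2018). Since we cannot tell which side is clean, we fit both.

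Let $S_j^+=\{x:l^\top x>m_j\}$ and $S_j^-=\{x:l^\top x<m_j\}$. For a parameter $\vartheta$ with means $\mu_j(\vartheta)$ and covariance matrix $\Sigma(\vartheta)$, set
$$s_j(\vartheta)=\frac{l^\top\mu_j(\vartheta)-m_j}{\{l^\top\Sigma(\vartheta)\,l\}^{1/2}},\qquad w_j^\pm(\vartheta)=\frac1{2\Phi\{\pm s_j(\vartheta)\}}. \tag{7}$$
The measure $w_j^\pm(\vartheta)H_j(\vartheta)$ gives mass exactly $1/2$ to $S_j^\pm$. Its excess over the training distribution is measured by
$$D^\pm(\vartheta)=\max_j\,\sup_{A\in\mathcal A}\big\{w_j^\pm(\vartheta)H_j(\vartheta)(A)-G_j(A)\big\}\ \ge0. \tag{8}$$
Let $\theta^\pm$ minimize $D^\pm$, and define
$$r^\pm=\frac{|s_1(\theta^\pm)|+|s_2(\theta^\pm)|}{2}+\sqrt{D^\pm(\theta^\pm)},\qquad \omega=\frac{r^+}{r^++r^-},\qquad \theta^1=(1-\omega)\theta^++\omega\theta^-, \tag{9}$$
with $\omega=1/2$ if $r^+=r^-=0$. As a safeguard, take $\theta^1=\theta^0$ if $p=1$, or if one of $\theta^\pm$ does not exist or has $\|\theta^\pm-\theta^0\|_{\theta^0}>1/2$.

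Now translate both means of $\theta^1$ by the same multiple of $\mu_1^0-\mu_2^0$, chosen so that their midpoint $z$ satisfies $l^\top z=(m_1+m_2)/2$. **The rule $R_1$** is Fisher's rule for the translated parameter. The same translation applied to $\theta^0$ gives $R_0$.

All these steps are affine equivariant, up to the choice among multiple minimizers, and our results hold for every such choice. Below, $\bar b=\{b(\varepsilon_1)+b(\varepsilon_2)\}/2$.

**Lemma 2.** *There are absolute constants $c,C>0$ with the following property. If $p\ge2$, $l\ne0$ and $\max_j\|G_j-H_j(\theta)\|_{\mathcal A}\le\varepsilon\le c$, then $D^\pm(\theta)\le C\varepsilon$, the minimizers $\theta^\pm$ exist, and $\|\theta^\pm-\theta\|_\theta\le CD^\pm(\theta)$.*

Taking $\varepsilon=0$ in the two lemmas shows that both rules are Fisher consistent.

**Proposition 1.** *Let $G\in\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$ with $\varepsilon_1,\varepsilon_2\le\varepsilon\le\varepsilon_0<1/2$.*

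*(i) The translated parameters defining $R_0$ and $R_1$ stay in a compact subset of the parameter space that depends only on $\theta$ and $\varepsilon_0$. In this sense both rules have breakdown point $1/2$.*

*(ii) With $C$ depending only on $\varepsilon_0$,*
$$\mathrm{TPM}^*(R_0,G,\theta)\le T(\bar b)+C\varepsilon^2(\Delta+\Delta^{-1}).$$

## 3. MOST B-ROBUST RULES

Suppose that an outlier $x_0$ is assigned to group $j$. Its influence on the TPM is the right derivative of the TPM at $\varepsilon=0$, when $G_j$ contains a point mass $\varepsilon$ at $x_0$ and the other group is clean.

**Proposition 2.** *For $R_0$ and $R_1$, and for $\lambda(\theta)^\top(x_0-\mu_j)\ne0$,*
$$IF(x_0,\mathrm{TPM},\theta)=\gamma_0\operatorname{sign}\{\lambda(\theta)^\top(x_0-\mu_j)\}. \tag{10}$$
*The formula remains true for $R_0$ if $l$ is replaced by any Fisher consistent functional for $\lambda$ that has an influence function.*

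In particular, one may keep a direction based on S-estimators and change only the cutoff. Two univariate medians then remove the factor $K_p$ in (3). Table 1 shows the gain.

*Table 1: Lower bound $K_p$ for the ratio between the gross-error sensitivity of a rule based on S-estimators and $\gamma_0$, when $\pi_1>\pi_2$.*

| $p$ | 1 | 2 | 3 | 4 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| $K_p$ | 1.00 | 1.27 | 1.50 | 1.70 | 2.59 | 3.61 | 5.67 | 8.00 |

Point masses do not suffice for comparing arbitrary rules, because a functional that deletes the atoms of $G_j$ has $\gamma^*=0$. We therefore use a locally uniform version of the contamination sensitivity of He & Simpson (1993):
$$\bar\gamma(R,\Delta)=\lim_{r\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \sup_{\theta,G}\ \frac{\mathrm{TPM}^*(R,G,\theta)-\Phi\{-\Delta(\theta)/2\}}{\varepsilon}. \tag{11}$$
The supremum is over $|\Delta(\theta)-\Delta|\le r$ and $G\in\mathcal N(\theta;\varepsilon,0)\cup\mathcal N(\theta;0,\varepsilon)$. A Fisher consistent rule with an influence function has $\bar\gamma\ge\gamma^*$. Hence $\bar\gamma\ge K_p\gamma_0$ for all the rules in (3).

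**Theorem 1.** *For every $p\ge1$, every $\Delta>0$ and every rule $R$,*
$$\bar\gamma(R,\Delta)\ \ge\ \gamma_0\ =\ \bar\gamma(R_0,\Delta)\ =\ \bar\gamma(R_1,\Delta).$$

Among S-estimators, a higher breakdown point raises the least attainable sensitivity. By Theorem 1 and Proposition 1, there is no such trade-off among all rules.

## 4. THE MINIMAX CLASSIFICATION ERROR

The sensitivity does not distinguish $R_0$ from $R_1$. For a finer criterion, consider
$$M_p(\varepsilon,\Delta)=\inf_R\ \sup_{\Delta(\theta)=\Delta}\ \sup_{G\in\mathcal N(\theta;\varepsilon,\varepsilon)}\mathrm{TPM}^*(R,G,\theta).$$
The rules in the infimum may depend on $\varepsilon$ and $\Delta$.

Shifting both means by $\pm b(\varepsilon)e$ gives the lower bound $T\{b(\varepsilon)\}$ when $b(\varepsilon)<h$. A better bound comes from letting the shift depend linearly on a second coordinate. This changes the covariance matrix and so rotates Fisher's hyperplane.

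**Lemma 3.** *Let $a,\beta\ge0$, with $\beta=0$ if $p=1$. Put $\rho=(1+\beta^2)^{1/2}$ and let $Y\sim N(0,1)$. If*
$$E\,\Phi(|a+\beta Y|)\le\frac1{2(1-\varepsilon)}, \tag{12}$$
*then*
$$M_p(\varepsilon,\Delta)\ge\pi_1\Phi\Big(-\frac{h-a}\rho\Big)+\pi_2\Phi\Big(-\frac{h+a}\rho\Big)-P(|a+\beta Y|>h). \tag{13}$$

The rotation requires extra contamination only through the event $a+\beta Y<0$. It is almost free as long as $\beta/a$ stays below about $\{2\log(1/\varepsilon)\}^{-1/2}$, which explains the logarithm in Theorem 2.

The next lemma is a converse. If two weighted normal densities nearly cross along a straight line, their difference in covariance is limited by their difference in location.

**Lemma 4.** *There are absolute constants $c,C>0$ with the following property. Let $f(x,y)=w\phi(x)\phi(y)$ with $w\ge1/2$, and let $\tilde f$ be $\tilde w>0$ times the density of the bivariate $N(\nu,\Omega)$. Suppose that*
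$$|s|+|\nu|+\|\Omega-I\|+|\log(\tilde w/w)|\le d\le c,\qquad \int_{x>-s}(\tilde f-f)_++\int_{x<-s}(f-\tilde f)_+\le D\le d,$$
*where $d>0$. Then, for $1\le\tau\le d^{-1/2}$,*
$$|\nu_2|\le C\big(\sqrt{dD}+d^2\big),\qquad |\Omega_{12}|\le\frac{|\nu_1|}{\tau}+C\Big\{d^2+\frac{D}{\phi(\tau+1)}\Big\}.$$

Applied to the fits $\theta^+$ and $\theta^-$, this yields an upper bound for $R_1$. We allow an additional perturbation of size $\delta$, so that the bound also covers empirical distributions.

**Proposition 3.** *Let $p\ge2$, $\Delta(\theta)=\Delta>0$ and $\pi_1>\pi_2$. There are $c,C>0$, depending only on $\Delta$ and $\pi_1$, with the following property. Let $0<\varepsilon\le c$, $L=\log(1/\varepsilon)$ and $0\le\varepsilon_1,\varepsilon_2,\delta\le\varepsilon$. If $\max_j\|G_j-G_j'\|_{\mathcal A}\le\delta$ for some $G'\in\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$, then*
$$\mathrm{TPM}^*(R_1,G,\theta)\le T(\bar b)+\Big(1+\frac C{\sqrt L}\Big)\frac{\Delta\,\phi(\Delta/2)\,\bar b^{\,2}}{8L}+C(\delta+\varepsilon^{5/2}). \tag{14}$$

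The constant in (14) matches the one obtained from Lemma 3.

**Theorem 2.** *Let $\Delta>0$ and $0<\varepsilon<1/2$, with $b(\varepsilon)<\Delta/2$.*

*(i) In dimension one,*
$$M_1(\varepsilon,\Delta)=\pi_1\Phi\{-\Delta/2+b(\varepsilon)\}+\pi_2\Phi\{-\Delta/2-b(\varepsilon)\}.$$

*(ii) For every $p\ge2$, $M_p(\varepsilon,\Delta)>M_1(\varepsilon,\Delta)$.*

*(iii) Fix $\Delta$ and $\pi_1>\pi_2$. As $\varepsilon\downarrow0$, uniformly in $p\ge2$,*
$$M_p(\varepsilon,\Delta)=M_1(\varepsilon,\Delta)+\{1+o(1)\}\,\frac{\pi\,\Delta\,\phi(\Delta/2)}{16}\,\frac{\varepsilon^2}{\log(1/\varepsilon)}. \tag{15}$$
*The supremum of $\mathrm{TPM}^*(R_1,G,\theta)$ over $\Delta(\theta)=\Delta$ and $G\in\mathcal N(\theta;\varepsilon,\varepsilon)$ has the same expansion.*

To the accuracy of (15), nothing is gained by using nonlinear boundaries or by knowing $\varepsilon$ and $\Delta$. The second dimension has a cost, and further dimensions add nothing to it.

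## 5. CONCLUSION

At the normal model, the growth of the sensitivity with the dimension, and its conflict with the breakdown point, can both be removed by leaving the class of rules based on S-estimators. A median cutoff settles the first order problem. The last term of (15) reflects a change in the covariance matrix that contamination can hide, and the two halfspace fits bring the error down to this level.

Proposition 3 also applies to data. A class of sets described by a bounded number of polynomial inequalities of bounded degree has Vapnik–Chervonenkis dimension at most a constant times its number of real parameters (Goldberg & Jerrum 1995). For $\mathcal A$ that number is $2p+12$. Over a class of dimension $V$, the empirical distribution of $n$ independent observations deviates from their common law by at most $C\sqrt{(V+y)/n}$, with probability at least $1-\exp(-y)$ (Devroye & Lugosi 2001, Chapters 2–4). So take random samples of size at least $n$ from $G_1'$ and $G_2'$. With probability at least $1-2\exp(-y)$, the sample version of $R_1$ satisfies (14) with $\delta=C\sqrt{(p+y)/n}$, provided that $\delta\le\varepsilon$.

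Some questions remain open. If $\pi_1=\pi_2$, then $\gamma_0=0$. Proposition 1 and Theorem 2 (i)–(ii) then show that $M_p-\Phi(-\Delta/2)$ has exact order $\varepsilon^2$ for fixed $\Delta$, uniformly in $p$, but we have not found the constant for $p\ge2$. We also have no efficient algorithm for the minimizations that define $\theta^0$ and $\theta^\pm$. For routine use, Proposition 2 suggests a direction based on S-estimators together with the median cutoff.

## APPENDIX

The symbols $c$ and $C$ denote positive constants whose values may change. They never depend on $p$, and neither do the constants in $O(\cdot)$, which refers to the Euclidean norm for vectors and to the operator norm for matrices. Upper bounds are proved in standard coordinates. We write $u_0=l/|l|$, $s_j=s_j(\theta)$ and $\bar s=(s_1+s_2)/2$. Since $\mu_1+\mu_2=0$, the translated midpoint $z$ of either rule satisfies $u_0^\top z=-\bar s$.

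*Proof of Lemma 1:* Let $\vartheta$ fit $G$ at least as well as $\theta$. Then $\|H_j(\vartheta)-H_j(\theta)\|_{\mathcal A}\le2\varepsilon$. Center at $\mu_j$ and project on any unit vector. We obtain laws $N(m,\sigma^2)$ and $N(0,1)$ that differ by at most $2\varepsilon$ on every interval. The half-lines ending at $m$ and $m+\sigma$ give
$$|\Phi(m)-\tfrac12|\le2\varepsilon,\qquad|\Phi(m+\sigma)-\Phi(1)|\le2\varepsilon.$$
Hence $|m|+|\log\sigma|\le C\varepsilon$ if $\varepsilon\le0.05$.

For larger $\varepsilon$, it suffices to bound $|m|+|\log\sigma|$ by a constant. Choose $K$ such that $c=2\Phi(K)-1-2\varepsilon_0>0$. The law $N(m,\sigma^2)$ gives mass at least $c$ to $[-K,K]$, which bounds $\sigma$, and then $|m|$, from above. The law $N(0,1)$ gives mass at least $c$ to $[m-K\sigma,m+K\sigma]$, which bounds $\sigma$ from below.

All such $\vartheta$ therefore satisfy the stated bounds and lie in a compact set. The criterion is continuous, since $H_j(\vartheta)$ is continuous in total variation, so its minimum is attained. ∎

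*Proof of Lemma 2:* Since $G_j(S_j^\pm)\le1/2$, we have $\Phi(|s_j|)\le1/2+\varepsilon$. Thus $|s_j|\le C\varepsilon$, $w_j^\pm(\theta)=1+O(\varepsilon)$ and $D^\pm(\theta)\le C\varepsilon$.

We next compare two arbitrary fits. Take parameters $\vartheta,\tilde\vartheta$, signs $\sigma,\tilde\sigma$, and a unit vector $v\perp u_0$. Put $P=w_j^\sigma(\vartheta)H_j(\vartheta)$ and $\tilde P=w_j^{\tilde\sigma}(\tilde\vartheta)H_j(\tilde\vartheta)$. Let $f,\tilde f$ be the densities of their projections on the plane spanned by $u_0$ and $v$. Write $S=S_j^\sigma$ and $A=S\cap\{\tilde f>f\}$. As $\log(\tilde f/f)$ is a polynomial of degree at most two, both $A$ and $S\setminus A$ belong to $\mathcal A$. By (8),
$$\tilde P(A)+P(S\setminus A)\le G_j(S)+D^{\tilde\sigma}(\tilde\vartheta)+D^\sigma(\vartheta).$$
Since $P(S)=1/2\ge G_j(S)$, it follows that
$$\int_{S}(\tilde f-f)_+=\tilde P(A)-P(A)\le D^\sigma(\vartheta)+D^{\tilde\sigma}(\tilde\vartheta). \tag{16}$$

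Now let $D^+(\tilde\vartheta)\le D^+(\theta)$. Apply (16) to $\theta$ and $\tilde\vartheta$ in both orders, with both signs positive. With $f$ belonging to $\theta$, this gives $\int_S|\tilde f-f|\le4D^+(\theta)$. Use the coordinates $x=u_0^\top(X-\mu_j)$ and $y=v^\top(X-\mu_j)$. Then $S=\{x>-s_j\}$, $f\ge\phi(x)\phi(y)/2$, and $\tilde f$ is a multiple of the density of some $N(\nu,\Omega)$. Moreover,
$$q:=\log(\tilde f/f)=q_0+\xi_1x+\xi_2y-\tfrac12(B_{11}x^2+2B_{12}xy+B_{22}y^2), \tag{17}$$
where $B=\Omega^{-1}-I$ and $\xi=\Omega^{-1}\nu$.

The square $Q=[1,2]\times[0,1]$ lies in $S$, and $f\ge c$ on it. As $|\exp(q)-1|\ge\min(|q|,1)/2$, we obtain $\int_Q\min(|q|,1)\le CD^+(\theta)$. Let $\|q\|$ be the largest absolute value of a coefficient of $q$. If $q\neq0$, then
$$\int_Q\min(|q|,1)\ge\min(\|q\|,1)\int_Q\min\big(|q|/\|q\|,1\big)\ge c\min(\|q\|,1),$$
because the last integral is a positive continuous function on the compact set of normalized polynomials. For small $\varepsilon$ this gives $\|q\|\le CD^+(\theta)$, and so $|\nu|+\|\Omega-I\|\le CD^+(\theta)$.

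Every vector lies in one of the planes considered. Hence $\|\tilde\vartheta-\theta\|_\theta\le CD^+(\theta)$. The continuous function $D^+$ therefore attains its minimum, and every minimizer satisfies this bound. For $D^-$, replace $x$ by $-x$. ∎

*Proof of Proposition 1:* Lemma 1 applies. If $l=0$, no translation is made and (i) is clear. In that case $\Delta\le C\varepsilon$, and the coin has $\mathrm{TPM}^*=F(h,0)\le T(0)+h$ with $h\le C\varepsilon^2/\Delta$, which gives (ii).

Let $l\ne0$. From $(1-\varepsilon_j)\Phi(\pm s_j)\le G_j(S_j^\pm)\le1/2$ we get
$$|s_j|\le b(\varepsilon_j). \tag{18}$$
By Lemma 1 and the safeguard, $\theta^0$ and $\theta^1$ stay in a compact set. The translation vector is parallel to $\Sigma^0u_0$, whose angle with $u_0$ is bounded away from a right angle. Its inner product with $u_0$ is bounded, by (18). So the translation is bounded, which proves (i).

Lemma 1 also gives $|l-\Delta e|\le C\varepsilon(1+\Delta)$, whence $|u_0-e|\le2|l-\Delta e|/\Delta\le C\varepsilon(1+\Delta^{-1})$. For $R_0$ we thus have $k\le C\varepsilon^2(\Delta+\Delta^{-1})$ and $|t|=|\bar s|\le\bar b$ in (6). Finally, $F(k,|t|)\le T(\bar b)+k$. ∎

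*Proof of Proposition 2:* Let $G\in\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$, with $\varepsilon_1,\varepsilon_2\le\varepsilon$ and $\varepsilon$ small. By Lemmas 1 and 2, the unit normal $u$ and the midpoint $z$ of either rule satisfy $u-e=O(\varepsilon)$, $u-u_0=O(\varepsilon)$ and $z=O(\varepsilon)$. Hence
$$k=O(\varepsilon^2),\qquad t=-\bar s+O(\varepsilon^2), \tag{19}$$
uniformly in $G$ and for $\Delta$ in compact subsets of $(0,\infty)$.

Now put mass $\varepsilon$ at $x_0$ in group $j$, with $e^\top(x_0-\mu_j)>0$. The clean group contributes nothing to $\bar s$. Since $u_0\to e$ and $s_j\to0$, we have $x_0\in S_j^+$ for small $\varepsilon$. Then $(1-\varepsilon)\Phi(-s_j)=1/2$, so $t=b(\varepsilon)/2+O(\varepsilon^2)$. By (4), (5) and (6), the derivative of the TPM is $\tfrac12(\pi_1-\pi_2)\phi(h)\sqrt{\pi/2}=\gamma_0$. The opposite sign is handled in the same way. For $R_0$, the only property of $l$ that was used is $l=\lambda(\theta)+O(\varepsilon)$. ∎

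*Proof of Theorem 1:* If only one group is contaminated, (18) and (19) give $|t|\le b(\varepsilon)/2+O(\varepsilon^2)$ and $k=O(\varepsilon^2)$. By (6), both rules have $\bar\gamma\le\gamma_0$.

For any rule, the Neyman–Pearson lemma gives $\Pi_{12}+\Pi_{21}\ge2\Phi\{-\Delta(\theta)/2\}$. Therefore
$$\mathrm{TPM}^*-\Phi\{-\Delta(\theta)/2\}\ge(\pi_1-\pi_2)\big[\max(\Pi_{12},\Pi_{21})-\Phi\{-\Delta(\theta)/2\}\big]. \tag{20}$$
Let $b=b(\varepsilon)$ be small. Let $\theta'$ and $\theta''$ have $\Sigma=I$ and $\mu_2=0$, with $\mu_1=(\Delta-b)e$ and $\mu_1=(\Delta+b)e$ respectively. The maximum of the two densities of group 1 has integral $2\Phi(b)=1/(1-\varepsilon)$. Let $G_1$ have density $1-\varepsilon$ times this maximum, and let $G_2=N(0,I)$. Then $G\in\mathcal N(\theta';\varepsilon,0)\cap\mathcal N(\theta'';\varepsilon,0)$, and $\Pi_{21}$ is the same under both parameters.

If $\Pi_{21}\ge\Phi(-h)$, the square bracket in (20) at $\theta''$ is at least $\Phi(-h)-\Phi(-h-b/2)$. Otherwise, the Neyman–Pearson lemma gives $\Pi_{12}\ge\Phi(-h+b)$ at $\theta'$, and the bracket there is at least $\Phi(-h+b)-\Phi(-h+b/2)$. Both differences are asymptotic to $\phi(h)b/2$. By (4), $\bar\gamma\ge\gamma_0$. ∎

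*Proof of Lemma 3:* Let $X_2,\dots,X_p$ be independent standard normal variables in both groups, and put $U=a+\beta X_2$ (or $U=a$ if $p=1$). Let $h_1=h$ and $h_2=-h$. Given these variables, let $X_1$ in group $j$ be $N(h_j-U,1)$ under $\theta'$ and $N(h_j+U,1)$ under $\theta''$. Under each parameter the two groups are normal with a common covariance matrix. Replacing $X_1$ by $X_1\pm\beta X_2$ shows that $\Delta(\theta')=\Delta(\theta'')=\Delta$.

Denote the densities by $f_j'$ and $f_j''$. Integrating over $x_1$ first gives $\int\max(f_j',f_j'')=2E\Phi(|U|)$. By (12), there is a probability density above $(1-\varepsilon)\max(f_j',f_j'')$. Hence some $G$ lies in both $\mathcal N(\theta';\varepsilon,\varepsilon)$ and $\mathcal N(\theta'';\varepsilon,\varepsilon)$.

Bound (2) from below by $\pi_1\Pi_{12}+\pi_2\Pi_{21}$ at $\theta'$, and by $\pi_2\Pi_{12}+\pi_1\Pi_{21}$ at $\theta''$. For any rule, the sum of the two values of $\mathrm{TPM}^*$ is then at least $\int\min(g_1,g_2)$, where
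$$g_1=\pi_1f_1'+\pi_2f_1'',\qquad g_2=\pi_2f_2'+\pi_1f_2''.$$
Conditionally on the other coordinates, these densities are $g(x_1)$ and $g(-x_1)$, with
$$g(x)=\pi_1\phi(x-h+U)+\pi_2\phi(x-h-U).$$
If $|U|\le h$, then $g(x)\ge g(-x)$ for $x>0$. The conditional integral of the minimum is then $2\int_{-\infty}^0g=2T(U)$. Therefore $M_p\ge E\,T(U)-P(|U|>h)$. This is (13), because $E\Phi(x+\beta Y)=\Phi(x/\rho)$. ∎

*Proof of Lemma 4:* Write $q=\log(\tilde f/f)$ as in (17). All its coefficients are $O(d)$. Also $\xi=\nu+O(d^2)$ and $B_{12}=-\Omega_{12}+O(d^2)$.

On the rectangle $|x+s|\le1$, $|y|\le\tau+1$, we have $|q|\le Cd(\tau+1)^2\le C$ and $f\ge c\phi(y)$. So on this rectangle $(\tilde f-f)_+\ge c\phi(y)q_+$ and $(f-\tilde f)_+\ge c\phi(y)(-q)_+$. Put
$$J(t,y)=\{q(-s+t,y)\}_++\{-q(-s-t,y)\}_+.$$
The hypothesis gives
$$\int_0^1\int_{|y|\le\tau+1}J(t,y)\,\phi(y)\,dy\,dt\le CD. \tag{21}$$

First,
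$$J(t,y)\ge q(-s+t,y)-q(-s-t,y)=2t(\xi_1+B_{11}s-B_{12}y).$$
Restrict (21) to one of the two intervals $\tau\le|y|\le\tau+1$, chosen so that $B_{12}y\le0$ on it. We obtain
$$\phi(\tau+1)\big(\tau|B_{12}|-|\nu_1|-Cd^2\big)\le CD,$$
which gives the bound on $\Omega_{12}$.

Second, $J(t,y)\ge|q(-s,y)|-Ctd$ for $|y|\le1$. Restricting (21) to $|y|\le1$ and $t\le t_0\le1$ gives
$$\int_{-1}^1|q(-s,y)|\,dy\le C(D/t_0+t_0d).$$
Take $t_0=\sqrt{D/d}$, or let $t_0\downarrow0$ if $D=0$. By the equivalence of norms on polynomials of degree at most two, the coefficient of $y$ in $q(-s,y)$ is $O(\sqrt{dD})$. This coefficient is $\xi_2+B_{12}s=\nu_2+O(d^2)$. ∎

*Proof of Proposition 3:* Constants may depend on $\Delta$ and $\pi_1$, and $\varepsilon$ is sufficiently small throughout. For a vector $x$, let $x^\perp$ be its component orthogonal to $u_0$.

*Step 1. One of the two fits is accurate when the medians are nearly as biased as possible.* We have $\|G_j-H_j(\theta)\|_{\mathcal A}\le2\varepsilon$. By Lemmas 1 and 2, $\theta^0$ and $\theta^\pm$ are within $O(\varepsilon)$ of $\theta$. Hence $u_0=e+O(\varepsilon)$, and the safeguard is not used. Moreover,
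$$(1-\varepsilon_j)H_j(\theta)(A)\le G_j(A)+\delta\qquad(A\in\mathcal A). \tag{22}$$
Taking $A=S_j^\pm$ gives $|s_j|\le b(\varepsilon_j)+3\delta$, since $\sqrt{2\pi}<3$.

Assume that $\bar s\ge0$. In the other case, exchange the roles of $\theta^+$ and $\theta^-$ and replace $s_j$ by $-s_j$. Define
$$\eta=\bar b-\bar s+4\delta.$$
The two numbers $b(\varepsilon_j)+3\delta-s_j$ are nonnegative and have average $\eta-\delta$. Thus $\delta\le\eta\le C\varepsilon$ and $b(\varepsilon_j)-s_j\le2\eta$. Since $1-\varepsilon_j=1/[2\Phi\{b(\varepsilon_j)\}]$, inequality (22) gives
$$D^+(\theta)\le\max_j\Big[\frac1{2\Phi(s_j)}-\frac1{2\Phi\{b(\varepsilon_j)\}}\Big]_++\delta\le C\eta.$$
By Lemma 2, $\|\theta^+-\theta\|_\theta\le C\eta$, and so $s_j(\theta^+)=s_j+O(\eta)$. As $D^+(\theta^+)\le D^+(\theta)$, we obtain
$$\|\theta^+-\theta\|_\theta\le C\eta,\qquad r^+\le\bar b+C\sqrt\eta. \tag{23}$$

*Step 2. Comparison of the two fits.* Write $\theta^+=(\mu_1^+,\mu_2^+,\Sigma^+)$, $\theta^--\theta^+=(\dot\mu_1,\dot\mu_2,\dot\Sigma)$ and $D=D^+(\theta^+)+D^-(\theta^-)$. The quantities $\dot\mu_j$, $\dot\Sigma$, $D$ and $s_j(\theta^\pm)$ are all $O(\varepsilon)$.

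Fix $j$ and a unit vector $v\perp u_0$. Apply the Gram–Schmidt process to $(u_0,v)$ in the inner product defined by $\Sigma^+$. This gives $(\tilde u,\tilde v)=(u_0,v)+O(\varepsilon)$, with $\tilde u$ a positive multiple of $u_0$. Use the coordinates $x=\tilde u^\top(X-\mu_j^+)$ and $y=\tilde v^\top(X-\mu_j^+)$.

In these coordinates, the projections of $w_j^+(\theta^+)H_j(\theta^+)$ and $w_j^-(\theta^-)H_j(\theta^-)$ have densities $f$ and $\tilde f$ of the form in Lemma 4, and $S_j^+=\{x>-s_j(\theta^+)\}$. Their parameters satisfy
$$\nu_1=s_j(\theta^-)-s_j(\theta^+)+O(\varepsilon^2),\quad \nu_2=v^\top\dot\mu_j+O(\varepsilon^2),\quad \Omega_{12}=v^\top\dot\Sigma u_0+O(\varepsilon^2).$$
By (16), applied on $S_j^+$ and on $S_j^-$, each of the two integrals in Lemma 4 is at most $D$. So that lemma applies with $d=C\varepsilon$, with $2D$ in place of $D$, and with
$$\tau=\sqrt{2L}-2.$$
Take the supremum over $v$, and average the bound for $\Omega_{12}$ over $j$. With $a=\frac12\sum_j\{|s_j(\theta^+)|+|s_j(\theta^-)|\}$, we find
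$$|\dot\mu_j^\perp|\le C\big(\sqrt{\varepsilon D}+\varepsilon^2\big),\qquad |(\dot\Sigma u_0)^\perp|\le\frac a\tau+C\varepsilon^2+C\min\Big\{\varepsilon,\frac D{\phi(\tau+1)}\Big\}. \tag{24}$$
The minimum may be inserted because $\dot\Sigma=O(\varepsilon)$. It is at most $\{\varepsilon D/\phi(\tau+1)\}^{1/2}$, and our choice of $\tau$ gives
$$\varepsilon/\phi(\tau+1)\le C\exp(-\sqrt{2L})=o(\tau^{-2}).$$
Hence the vector $V=\{(\dot\mu_1-\dot\mu_2)/\Delta-\dot\Sigma u_0\}^\perp$ satisfies
$$|V|\le\frac{a+\sqrt D}\tau+C\varepsilon^2\le\frac{r^++r^-}\tau+C\varepsilon^2. \tag{25}$$

*Step 3. The direction.* By (9) and (23),
$$\lambda(\theta^1)/\Delta=e+\omega\{(\dot\mu_1-\dot\mu_2)/\Delta-\dot\Sigma e\}+O(\eta+\varepsilon^2).$$
Normalizing this vector removes the component of the perturbation along $e$, up to $O(\varepsilon^2)$. Since $u_0=e+O(\varepsilon)$, the unit normal $u$ of $R_1$ satisfies $u-e=\omega V+O(\eta+\varepsilon^2)$.

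Now $\omega(r^++r^-)=r^+$ and $\eta\le\sqrt\eta/\tau$. So (23) and (25) give
$$|u-e|\le\bar b/\tau+C\big(\sqrt\eta/\tau+\varepsilon^2\big).$$
Using $(x+y)^2\le(1+1/\tau)x^2+(1+\tau)y^2$ in (6), we obtain
$$k\le\Big(1+\frac1\tau\Big)\frac{\Delta\,\bar b^{\,2}}{4\tau^2}+C\Big(\frac\eta\tau+\tau\varepsilon^4\Big). \tag{26}$$

*Step 4. The cutoff.* Before translation, the midpoint of the means of $\theta^1$ is $\omega(\dot\mu_1+\dot\mu_2)/2+O(\eta)$. The translation is an $O(\varepsilon)$ multiple of $\mu_1^0-\mu_2^0=\Delta u_0+O(\varepsilon)$, so its component orthogonal to $u_0$ is $O(\varepsilon^2)$. By (23), (24) and $\omega\sqrt D\le r^+$,
$$|z^\perp|\le C\big(\eta+\varepsilon^2+\sqrt\varepsilon\,r^+\big)\le C\big(\varepsilon^{3/2}+\sqrt{\varepsilon\eta}\big).$$
We have $t=-\bar s\,u^\top u_0+(u^\perp)^\top z^\perp$ and $|u^\perp|\le C\varepsilon$. Also, $C\varepsilon^{3/2}\sqrt\eta\le\eta/2+O(\varepsilon^3)$. Therefore
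$$|t|\le\bar s+\eta/2+C\varepsilon^{5/2}=\bar b-\eta/2+4\delta+C\varepsilon^{5/2}. \tag{27}$$

*Step 5. The error probability.* For arguments of order $\varepsilon$, we have $0\le\partial F/\partial k\le\phi(h)+C\varepsilon$ and $c_0\le\partial F/\partial t\le1$, where $c_0=(\pi_1-\pi_2)\phi(h)/2>0$. By (27),
$$F(k,|t|)\le T(\bar b)-c_0\eta/2+\{\phi(h)+C\varepsilon\}k+C(\delta+\varepsilon^{5/2}).$$
Insert (26). Since $\tau\to\infty$ as $\varepsilon\to0$, the term $C\eta/\tau$ is absorbed by $-c_0\eta/2$. Finally, $(1+1/\tau)/\tau^2\le(1+C/\sqrt L)/(2L)$, and (14) follows. ∎

*Proof of Theorem 2:* Write $b=b(\varepsilon)$, so that the right side of (12) is $\Phi(b)$.

(i) Lemma 3 with $a=b$ and $\beta=0$ gives $M_1\ge T(b)$. Conversely, assign $x$ to the group whose median is nearer. In standard coordinates the two medians are within $b<h$ of the respective means, so they are correctly ordered. Hence $k=0$ and $|t|\le b$ in (6), and $M_1\le T(b)$.

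(ii) Let $\beta>0$ and $U=a+\beta Y$. Since $\Phi(|U|)\le\Phi(U)+2\phi(0)(-U)_+$, $2\phi(0)<1$, and $E(Y-x)_+\le\phi(x)$ for $x\ge0$, we have
$$E\Phi(|U|)\le\Phi(a/\rho)+\beta\phi(a/\beta). \tag{28}$$
Take $a=b$ and let $\beta\downarrow0$. Then $\Phi(b)-\Phi(b/\rho)\ge c\beta^2$, whereas $\beta\phi(b/\beta)=o(\beta^2)$. So (12) holds for small $\beta$. Because $b<h$, the first two terms of (13) add up to at least $T(b)+c\beta^2$, and the last term is $o(\beta^2)$. Thus $M_p>T(b)$.

(iii) Let $L=\log(1/\varepsilon)$ and take
$$a=b-\frac{\varepsilon^2}{L^2},\qquad \beta=\frac{a}{\sqrt{2L+4\log L}}.$$
Then $\beta\phi(a/\beta)=O(\varepsilon^2/L^{5/2})$, whereas $\Phi(b)-\Phi(a/\rho)\ge c\varepsilon^2/L^2$. By (28), condition (12) holds for small $\varepsilon$. The right side of (13) equals $F\{h(1-1/\rho),a/\rho\}+o(\varepsilon^3)$. Here $a/\rho=b+O(\varepsilon^2/L^2)$ and
$$h(1-1/\rho)\sim\frac{h\beta^2}2\sim\frac{\Delta b^2}{8L}.$$
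It follows that, for all $p\ge2$,
$$M_p\ge T(b)+\{1+o(1)\}\frac{\Delta\,\phi(h)\,b^2}{8L},$$
with a remainder that does not depend on $p$. Proposition 3, with $\varepsilon_1=\varepsilon_2=\varepsilon$ and $\delta=0$, bounds the worst case of $R_1$, and hence $M_p$, from above by an expression of the same form. Since $b^2\sim\pi\varepsilon^2/2$, this proves (15). ∎
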